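# A Midpoint Proof of the UMST Reduction for Isoperimetric Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed seeded isoperimetric partitioning problem minimizes the Laplacian energy of a graph under a seed constraint, a volume constraint and bounds on the coordinates. Danda, Challa, Daya Sagar and Najman stated that, when the edge weights are raised to a power $p\to\infty$, the limit of minimizers is unchanged if the graph is replaced by the Union of its Maximum Spanning Trees (UMST). In this article, we give a short, self-contained proof for every finite connected graph with positive weights. We compare two cluster points with their midpoint, on the heaviest edges where they disagree. The argument needs no $\Gamma$-convergence, no Lagrange multipliers and no induction on the weights. It keeps the bounds on the coordinates throughout, and it also proves that the limits exist.

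**Key words.** Isoperimetric Partitioning, Cheeger cut, Power Watersheds, Maximum Spanning Trees.

**AMS subject classifications.** 90C25, 90C35, 05C05, 94A08

## 1. Introduction

In this article, we study a data reduction step for isoperimetric graph partitioning, which is the task of splitting an edge-weighted graph into two parts whose common boundary is light relative to their size. Grady and Schwartz [8] replaced this combinatorial problem by a continuous relaxation with a seed. Grady [7] then observed that solving the relaxation on a maximum spanning tree (MST) is much faster and gives similar segmentations.

To explain this observation, the authors of [4] used the Power Watershed (PW) framework [3, 9], in which the weights are raised to a power $p\to\infty$. Their main theorem [4, Theorem 3.2] says that the graph and its **Union of Maximum Spanning Trees (UMST)** have the same limit of minimizers. The applications of the framework are reviewed in [5].

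The only proof of this theorem known to us is that of [4, Appendix B]. It first invokes a $\Gamma$-convergence theorem from [9] to replace the limit by nested minimization problems, one for each weight. It then solves these with Lagrange multipliers, describes their solution sets by indicator matrices of components, and compares the two graphs level by level using three lemmas. The bounds on the coordinates are dropped along the way. Related limits have been computed for other problems: by the matrix tree theorem for the random walker [6], and as layered least squares solutions for weighted least squares without inequality constraints [10].

This suggests two questions: (i) Can the two limits be compared without computing either of them? (ii) Can this be done with all the constraints in place? We answer both positively, by adapting the usual proof that a strictly convex function has at most one minimizer. The ingredients are classical. One is the cut property of spanning trees. The other is the device of translating a minimizer by a fixed vector built from its cluster point, which we borrow from the study of barrier and penalty trajectories in linear programming (see, for instance, [1, 2]). Our contribution is to use this device on the two graphs at once, so that a single weight decides the comparison.

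In section 2, we state the problem. In section 3, we state the theorem, identify the limit with the nested minimizer of the PW framework, and discuss what the theorem does not say. Section 4 concludes.

**Remark:** The proofs are in the appendices. Appendix A is the entire proof of the main theorem and relies on no other result of this article or of [4]. All numbering in, and comments on, [4] refer to its HAL version.

## 2. The Relaxed Seeded Isoperimetric Partitioning Problem

Throughout, $G=(V,E,w)$ is a finite connected graph with $|V|\ge2$, and the edge $e_{ij}$ has weight $w_{ij}>0$. Ties between weights are allowed. Let $U\subset E$ be the set of edges that belong to at least one MST, so that $(V,U,w)$ is the UMST. The MSTs depend only on the order of the weights, so raising the weights to a power $p>0$ does not change $U$.

For $A\subset E$ and $p>0$, let $L_A^{(p)}$ be the Laplacian of the graph $(V,A)$ with weights $w_{ij}^p$. The associated cost is

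$$
Q_A^{(p)}(\mathbf x)=\mathbf x^tL_A^{(p)}\mathbf x=\sum_{e_{ij}\in A}w_{ij}^p\,(x_i-x_j)^2. \tag{1}
$$

Fix a seed $s\in V$ and constants $b>0$ and $0<\mu\le b(|V|-1)$. The constraint set is

$$
K=\Big\{\mathbf x\in[0,b]^V \;:\; x_s=0,\ \ \sum_{i\in V}x_i=\mu\Big\}. \tag{2}
$$

It is nonempty, convex and compact, so (1) attains its minimum on $K$. For $b=1$ and $\mu=|V|/2$, minimizing (1) on $K$ is exactly the *relaxed seeded isoperimetric partitioning problem* [4, (9)].

In practice one ignores the bounds and solves a linear system [4, (10)]. The following standard observation shows that this is the case $b=\mu$ of (2), so our results cover both versions.

**Proposition 2.1.** *Let $(V,A)$ be connected, and let $\mathbf z$ be the solution of $z_s=0$ and $(L_A^{(p)}\mathbf z)_i=1$ for all $i\ne s$. If $b=\mu$, then $\mu\,\mathbf z/(\mathbf 1^t\mathbf z)$ is the unique minimizer of $Q_A^{(p)}$ on $K$.*

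## 3. Comparing the limits of minimizers

### 3.1. Reduction to the UMST

The following is [4, Theorem 3.2], with the existence of the limits included in the conclusion.

**Theorem 3.1.** *Let $G$ be a finite connected graph with positive weights, and let $K$ be as in (2). For each $p>0$, let $\mathbf x^{(p)}$ minimize $Q_E^{(p)}$ on $K$, and let $\mathbf y^{(p)}$ minimize $Q_U^{(p)}$ on $K$. Then, as $p\to\infty$, both $\mathbf x^{(p)}$ and $\mathbf y^{(p)}$ converge, and they have the same limit $\mathbf x^*$.*

The idea is as follows. Suppose the two families had distinct cluster points, and consider the heaviest edges across which the difference of these points changes. These edges lie in the UMST. Move each minimizer halfway towards the other cluster point. Heavier edges do not notice the move, and lighter edges are negligible. So, on the chosen edges, each cluster point costs no more than the midpoint, which strict convexity forbids.

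### 3.2. Link with the Power Watershed Framework

In the PW framework the limit is computed one weight at a time [4, Algorithm 1]. Let $w_1<\dots<w_k$ be the distinct weights of $G$. For $A\subset E$, define

$$
Q_{A,l}(\mathbf x)=\sum_{e_{ij}\in A,\ w_{ij}=w_l}(x_i-x_j)^2,\qquad
M_{k+1}=K,\qquad M_l=\operatorname*{arg\,min}_{\mathbf x\in M_{l+1}}Q_{A,l}(\mathbf x)\quad(l=k,\dots,1). \tag{3}
$$

This description is not needed for theorem 3.1, but it follows from the same argument.

**Corollary 3.2.** *In the setting of theorem 3.1, $M_1=\{\mathbf x^*\}$ both for $A=E$ and for $A=U$.*

**Remark:** We do not deduce this from the general scale theorem quoted in [4, Theorem 3.1]. In that form, for arbitrary continuous costs, the theorem needs a further hypothesis. To see this, put $g(v)=e^{-(v-1)^2}$ and take the costs $u^2$, $-2u\,g(v)$, $v^2$ on $\mathbb R^2$ at the scales $1$, $1/2$, $1/8$. Nested minimization gives $(0,0)$. However, the total cost is

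$$
\big(u-2^{-p}g(v)\big)^2+4^{-p}\big(2^{-p}v^2-g(v)^2\big),
$$

and its minimizers tend to $(0,1)$.

### 3.3. Can one say more?

Two examples mark the scope of theorem 3.1. In both, $V=\{s,a,c\}$, $b=1$ and $\mu=3/2$, and coordinates are listed in the order $s,a,c$.

- The UMST cannot be replaced by an arbitrary MST, as already observed in [4]. On the triangle with unit weights, the minimizer is $(0,3/4,3/4)$ for every $p$. On its MST with edges $e_{sa}$ and $e_{ac}$, the minimizer is $(0,3/5,9/10)$ for every $p$.
- The limit need not be proportional to the solution of the linear system on the UMST at $p=1$. That is a separate assertion [4, Theorem 3.3], and it fails as stated. The path with $w_{sa}=3$ and $w_{ac}=1$ is its own UMST, and corollary 3.2 gives $\mathbf x^*=(0,1/2,1)$. The entries of $L_U^{(1)}\mathbf x^*$ at $a$ and $c$ are $1$ and $1/2$, which are not equal. With $b=\mu$ instead, $\mathbf x^*=(0,0,3/2)$ and these entries are $-3/2$ and $3/2$.

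## 4. Conclusions and Perspectives

In this article we have proved the UMST reduction for the relaxed seeded isoperimetric partitioning problem by one comparison with a midpoint. The same comparison shows that the limit exists and equals the nested minimizer of the PW framework.

The proof uses the square in (1) only through its continuity and strict convexity. It therefore applies equally to the edge costs $w_{ij}^p|x_i-x_j|^r$ for any fixed $r>1$. It concerns only the limit $p\to\infty$, and does not explain the close agreement at $p=1$ observed on images in [4, 7]. Finding conditions on an image that guarantee this agreement is a natural next step.

## Appendix A. Proof of theorem 3.1

Since $K$ is compact, both families have cluster points as $p\to\infty$. It suffices to show that every cluster point $\mathbf x$ of $(\mathbf x^{(p)})$ equals every cluster point $\mathbf y$ of $(\mathbf y^{(p)})$, for then each family has only one cluster point and converges to it. Suppose that $\mathbf x\neq\mathbf y$, and put

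$$
\mathbf h=\tfrac12(\mathbf y-\mathbf x),\qquad \mathbf m=\mathbf x+\mathbf h=\mathbf y-\mathbf h .
$$

**Choosing the edges.** As $h_s=0$, $\mathbf h\ne\mathbf 0$ and $G$ is connected, some edges $e_{ij}$ have $h_i\ne h_j$. Let $F$ be the set of the heaviest such edges, and let $\omega$ be their weight.

We have $F\subset U$. Indeed, let $e_{ij}\in F$ and let $T$ be an MST not containing it. The path from $i$ to $j$ in $T$ has an edge across which $\mathbf h$ changes, and this edge has weight at most $\omega$. Exchanging it for $e_{ij}$ gives an MST containing $e_{ij}$.

Put $q(\mathbf z)=\sum_{e_{ij}\in F}(z_i-z_j)^2$. Since $q(\mathbf h)>0$,

$$
q(\mathbf x)+q(\mathbf y)=2q(\mathbf m)+2q(\mathbf h)>2q(\mathbf m). \tag{4}
$$

**Moving towards the midpoint.** Let $p\to\infty$ along a sequence on which $\mathbf x^{(p)}\to\mathbf x$. Then $\mathbf x^{(p)}+\mathbf h\in K$ for large $p$. Indeed, $h_s=0$ and $\sum_i h_i=0$, and each coordinate with $h_i\neq0$ tends to $m_i$, which lies in $(0,b)$ as the midpoint of two distinct points of $[0,b]$.

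Adding $\mathbf h$ changes only the terms of (1) with $h_i\ne h_j$. These come from $F$ and from edges with $w_{ij}<\omega$, for which $(w_{ij}/\omega)^p\to0$. Hence, by the minimality of $\mathbf x^{(p)}$,

$$
0\le\omega^{-p}\Big(Q_E^{(p)}(\mathbf x^{(p)}+\mathbf h)-Q_E^{(p)}(\mathbf x^{(p)})\Big)\longrightarrow q(\mathbf m)-q(\mathbf x). \tag{5}
$$

Because $F\subset U$, the same reasoning along a sequence on which $\mathbf y^{(p)}\to\mathbf y$ gives

$$
0\le\omega^{-p}\Big(Q_U^{(p)}(\mathbf y^{(p)}-\mathbf h)-Q_U^{(p)}(\mathbf y^{(p)})\Big)\longrightarrow q(\mathbf m)-q(\mathbf y). \tag{6}
$$

Adding the limits in (5) and (6) contradicts (4). ∎

## Appendix B. Proof of corollary 3.2

The sets $M_l$ are nonempty and compact. Let $\mathbf x=\mathbf x^*$ and $\mathbf y\in M_1$, and suppose that $\mathbf x\ne\mathbf y$. Define $\mathbf h$, $\mathbf m$, $F$, $\omega$ and $q$ as in appendix A. The inclusion $F\subset U$ and the relations (4) and (5) used nothing about $\mathbf y$ except that $\mathbf y\in K$ and $\mathbf y\ne\mathbf x$, so they still hold.

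Write $\omega=w_l$. The point $\mathbf m\in K$ has the same differences as $\mathbf y$ across all edges heavier than $w_l$, so $\mathbf m\in M_{l+1}$. Since $\mathbf y\in M_l$ and $F\subset U\subset A$,

$$
0\le Q_{A,l}(\mathbf m)-Q_{A,l}(\mathbf y)=q(\mathbf m)-q(\mathbf y).
$$

Together with (5), this contradicts (4). ∎

## Appendix C. Proof of proposition 2.1

Write $L=L_A^{(p)}$ and $Q=Q_A^{(p)}$. By connectedness, $Q$ is positive definite on the vectors vanishing at $s$, so $\mathbf z$ exists and is unique. At a vertex $i$ where $\mathbf z$ is smallest we have $(L\mathbf z)_i\le0$, which forces $i=s$. Thus $z_i>0$ for $i\neq s$, and $\mathbf x=\mu\,\mathbf z/(\mathbf 1^t\mathbf z)$ belongs to $K$.

Any other point of $K$ has the form $\mathbf x+\mathbf d$ with $\mathbf d\neq\mathbf 0$, $d_s=0$ and $\sum_i d_i=0$. Since $L\mathbf x$ is constant on $V\setminus\{s\}$, we get $\mathbf d^tL\mathbf x=0$. Therefore $Q(\mathbf x+\mathbf d)=Q(\mathbf x)+Q(\mathbf d)>Q(\mathbf x)$. ∎

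## REFERENCES

[1] I. Adler and R. D. C. Monteiro, *Limiting behavior of the affine scaling continuous trajectories for linear programming problems*, Math. Programming, 50 (1991), pp. 29–51.

[2] R. Cominetti and J. San Martín, *Asymptotic analysis of the exponential penalty trajectory in linear programming*, Math. Programming, 67 (1994), pp. 169–187.

[3] C. Couprie, L. Grady, L. Najman, and H. Talbot, *Power watershed: A unifying graph-based optimization framework*, IEEE Trans. Pattern Anal. Mach. Intell., 33 (2011), pp. 1384–1399.

[4] S. Danda, A. Challa, B. S. Daya Sagar, and L. Najman, *Revisiting the isoperimetric graph partitioning problem*, IEEE Access, 7 (2019), pp. 50636–50649. HAL version: hal-01810249, June 2018.

[5] S. Danda, A. Challa, B. S. Daya Sagar, and L. Najman, *A tutorial on applications of power watershed optimization to image processing*, Eur. Phys. J. Special Topics, 230 (2021), pp. 2337–2361.

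[6] E. Fita Sanmartín, S. Damrich, and F. A. Hamprecht, *Probabilistic watershed: Sampling all spanning forests for seeded segmentation and semi-supervised learning*, in Advances in Neural Information Processing Systems, 2019. arXiv:1911.02921.

[7] L. Grady, *Fast, quality, segmentation of large volumes – isoperimetric distance trees*, in Computer Vision – ECCV 2006, vol. 3953 of Lecture Notes in Computer Science, Springer, 2006, pp. 449–462.

[8] L. Grady and E. L. Schwartz, *Isoperimetric partitioning: A new algorithm for graph partitioning*, SIAM J. Sci. Comput., 27 (2006), pp. 1844–1866.

[9] L. Najman, *Extending the power watershed framework thanks to $\Gamma$-convergence*, SIAM J. Imaging Sci., 10 (2017), pp. 2275–2292.

[10] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming, 74 (1996), pp. 79–120.
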